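# A Dimension-Free Convergence Theorem for the Generalized Elastic Net with Smoothed ℓ₀ Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ye proved that a reweighted least squares algorithm for the generalized elastic net with smoothed ℓ₀ penalty converges to a critical point in $\mathbb R^N$. We make this theorem quantitative and independent of the dimension. For fixed positive parameters $\delta,\lambda_1,\lambda_2$, suppose that the initial objective value is at most $s\lambda_1$, where $s$ is a positive integer. We prove that at most $O(\varepsilon^{-1}\log^{4s}(1/\varepsilon))$ steps of the entire run have length at least $\varepsilon$, whereas the usual descent argument gives $O(\varepsilon^{-2})$. The constant is large, but it does not depend on the size, norm or conditioning of the measurement matrix. The bound also holds for every bounded operator on $\ell^2$, where the iterates converge in norm with finite length. When $\lambda_1>4\lambda_2\delta$, no bound of order $\varepsilon^{-p}$ with a fixed $p<1$ can hold for all $s$.

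## Keywords

Elastic Net Regularization, Smoothed ℓ₀ Penalty, Reweighted Least Squares, Iteration Complexity, Near-Critical Values

## 1. Introduction

In compressed sensing [1], a vector with few large entries is estimated from linear measurements $y\approx Ax$. The number $N$ of unknowns can be enormous, so it is desirable to have convergence guarantees that do not deteriorate with $N$. Combining the elastic net [2] with a smooth substitute for the ℓ₀ penalty, Li and Ye [3] considered the minimization of

$$C(x)=\frac12\|Ax-y\|^2+\lambda_1\sum_i\frac{x_i^2}{x_i^2+\delta}+\lambda_2\|x\|^2,\qquad \delta,\lambda_1,\lambda_2>0. \tag{1}$$

They used a reweighted least squares iteration of the kind studied in [4]. Their main theorem states that the iterates converge to a critical point. Its proof counts the solutions of a polynomial system in $N$ variables and gives no rate.

General nonconvex theory supplies two kinds of stronger statement. First, the Kurdyka–Łojasiewicz method [5] [6] [7] shows that each trajectory in $\mathbb R^N$ has finite length, so that only $o(1/\varepsilon)$ steps are longer than $\varepsilon$. This estimate depends on the instance. The length bounds of Josz [8] for the gradient method are uniform over bounded sets of starting points but depend on the function. The explicit bounds of D'Acunto and Kurdyka [9] for polynomial gradient flows are exponential in the dimension.

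Second, summing the descent inequality gives the dimension-free bound $O(\varepsilon^{-2})$. This order is optimal for general functions with Lipschitz gradient in high dimension [10], although it can be refined to $o(\varepsilon^{-2})$ on each instance [11].

Global linear rates for reweighted least squares are known for basis pursuit under a null space property [12]. Nonconvex reweighted schemes in sequence spaces are studied in [13].

In this paper we obtain nearly the order of the first kind of bound with the uniformity of the second, without any recovery condition on $A$. Let $\alpha=\min\{1,\lambda_2\delta/\lambda_1\}$, and let $s$ be a positive integer with $C(x^0)\le s\lambda_1$. We prove that, for $0<\varepsilon\le1$,

$$\#\{k:\|x^{k+1}-x^k\|\ge\varepsilon\sqrt\delta\}\le \frac{L(s,\alpha)}{\varepsilon}\log^{4s}\frac3\varepsilon \tag{2}$$

for all $A$, all $y$ and all $N\le\infty$. We also prove norm convergence for $N=\infty$. For $\lambda_1>4\lambda_2\delta$, we show that the exponent $1$ of $1/\varepsilon$ cannot be replaced by a smaller exponent that is valid for all $s$. To our knowledge, (2) is the first bound for this algorithm in the nonconvex regime that has exponent below $2$ and is uniform over all matrices.

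The main new step is a localization lemma. All nearly critical points of a sublevel set have their large entries in one common set of coordinates, whose size is bounded in terms of $s$ and $\alpha$. We then eliminate the small entries by a Lyapunov–Schmidt reduction, as in Simon's work [14], using variables in which the estimates do not involve $\|A\|$. The reduced function is treated by Yomdin's method for near-critical values [15], together with a variant of the valley-curve argument of [9].

Section 2 normalizes the problem, and Section 3 proves the convergence theorem. Section 4 constructs the slow examples, and Section 5 records what remains open.

## 2. Problem Reformulation

Let the index set have $N\le\infty$ elements, so that $x$ lies in $\mathbb R^N$ or in real $\ell^2$. Let $A$ be a bounded linear map into a real Hilbert space containing $y$. We write $x_S$ for $x$ with the entries outside $S$ set to zero, and $e_i$ for the coordinate vectors. The letter $c$ denotes absolute constants, which may change from line to line.

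We study the iteration defined by Equation (9) of [3].

**Algorithm 1 (IAGENR-L0).** Choose $x^0$. For $k=0,1,2,\dots$, solve

$$\Big(A^*A+2\lambda_2I+\operatorname{Diag}\Big[\frac{2\lambda_1\delta}{((x_i^k)^2+\delta)^2}\Big]\Big)x^{k+1}=A^*y. \tag{3}$$

Substitute $\sqrt\delta\,x$ for $x$, divide (1) by $2\lambda_1$, and rescale $A$ and $y$ accordingly. The objective becomes

$$F(x)=\frac12\|Ax-y\|^2+\frac\alpha2\|x\|^2+\sum_i\varphi(x_i),\qquad \varphi(t)=\frac{t^2}{2(1+t^2)}, \tag{4}$$

with $\alpha=\lambda_2\delta/\lambda_1$. With $w(t)=\varphi'(t)/t=(1+t^2)^{-2}$, the iteration becomes

$$\big(A^*A+\alpha I+\operatorname{Diag}[w(x_i^k)]\big)x^{k+1}=A^*y. \tag{5}$$

If $\alpha>1$, we append the rows $\sqrt{\alpha-1}\,I$ to $A$, append zeros to $y$, and replace $\alpha$ by $1$. This changes neither (4) nor (5). Hence we may take $\alpha=\min\{1,\lambda_2\delta/\lambda_1\}$. All proofs use these normalized variables.

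Put

$$H(t)=\frac{t^2}2-\varphi(t),\qquad h=H',\qquad \tau=\frac1{\sqrt3},$$

and let $h$ act on vectors coordinatewise. Since $\varphi''(t)=(1-3t^2)/(1+t^2)^3\in[-1/4,1]$, we have

$$0\le h'\le 5/4\ \text{ on }\mathbb R,\qquad 0\le h'\le1\ \text{ on }[-\tau,\tau]. \tag{6}$$

Let $M=(A^*A+(1+\alpha)I)^{-1}$ and $\hat x=MA^*y$. For a constant $F_0$,

$$F(x)=F_0+\frac12\langle M^{-1}(x-\hat x),x-\hat x\rangle-\sum_iH(x_i). \tag{7}$$

Differentiating gives, for every $x$,

$$x=\hat x+M\big(h(x)+\nabla F(x)\big),\qquad \|M\|\le\frac1{1+\alpha}. \tag{8}$$

Fix a positive integer $s$, and set $K=4s$, $R=\sqrt{s/\alpha}$ and

$$Z(\gamma)=\{x:F(x)\le s/2,\ \|\nabla F(x)\|\le\gamma\},\qquad S(x)=\{i:|x_i|>\tau\}.$$

The condition $F\le s/2$ is the normalized form of $C\le s\lambda_1$. It implies

$$\|x\|\le R,\qquad \sum_i\frac{x_i^2}{1+x_i^2}\le s,\qquad |S(x)|\le K. \tag{9}$$

## 3. Convergence of the Algorithm

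We begin with the standard descent estimates; compare [3, Lemma 2]. Write $\Delta_k=\|x^{k+1}-x^k\|$.

**Lemma 1.** *The iterates (5) satisfy*

$$F(x^k)-F(x^{k+1})\ge\frac\alpha2\Delta_k^2,\qquad \|\nabla F(x^{k+1})\|\le2\Delta_k,\qquad \Delta_k\le\frac1\alpha\|\nabla F(x^k)\|.$$

*Proof.* Since $\varphi(t)$ is a concave function of $t^2$,

$$\varphi(t)\le\varphi(t_0)+\tfrac12w(t_0)(t^2-t_0^2).$$

Using this with $t_0=x_i^k$ in each coordinate gives a quadratic majorant of $F$. It has the same value and gradient as $F$ at $x^k$, its Hessian is at least $\alpha I$, and its minimizer is $x^{k+1}$. This proves the first and third inequalities.

By (5), the $i$th entry of $\nabla F(x^{k+1})$ equals

$$\varphi'(x_i^{k+1})-\varphi'(x_i^k)-w(x_i^k)(x_i^{k+1}-x_i^k).$$

The second inequality follows from $|\varphi''|\le1$ and $0<w\le1$. □

By (9), each point of $Z(\gamma)$ has few large entries. The next lemma restricts where they can be.

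**Lemma 2.** *There is a set $\Lambda$ of indices such that $S(x)\subset\Lambda$ for all $x\in Z(\alpha/8)$, and*

$$|\Lambda|\le n:=\min\Big\{N,\ \exp\Big(\frac c\alpha\log^2\frac{2s}\alpha\Big)\Big\}. \tag{10}$$

*Moreover, if $x,x'\in Z(\gamma)$ and $S(x)=S(x')=S$, then*

$$\|x-x'\|\le\frac2\alpha\big(\|x_S-x'_S\|+\gamma\big). \tag{11}$$

*Proof.* Put $\eta=\alpha/(8R\sqrt{2s})$ and $V_0=\{0\}$. Given a finite-dimensional subspace $V_j$ with orthogonal projection $P_j$, define

$$\Lambda_j=\{i:\|P_je_i\|>\eta\},\qquad V_{j+1}=\operatorname{span}\big(\{\hat x\}\cup\{Me_i:i\in\Lambda_j\}\big).$$

Since $\sum_i\|P_je_i\|^2=\dim V_j$, we have $|\Lambda_j|\le\eta^{-2}\dim V_j$. By induction,

$$\dim V_j\le(1+\eta^{-2})^j,\qquad |\Lambda_j|\le(1+\eta^{-2})^{j+1}.$$

Let $x\in Z(\alpha/8)$. Then $h(x)=Dx$, where $D$ is diagonal with entries $D_i=1-w(x_i)$. These satisfy $0\le D_i\le\min\{1,\,2x_i^2/(1+x_i^2)\}$, so $\sum_iD_i^2\le2s$ by (9).

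Let $\sigma_j=\|x-P_jx\|$. For $i\notin\Lambda_j$ we have $|(P_jx)_i|\le\eta R$. Therefore

$$\|(DP_jx)_{\Lambda_j^c}\|\le\eta R\sqrt{2s}=\alpha/8.$$

The vector $\hat x+M(DP_jx)_{\Lambda_j}$ belongs to $V_{j+1}$. Subtracting it from (8) gives

$$\sigma_{j+1}\le\big\|M\big(D(x-P_jx)+(DP_jx)_{\Lambda_j^c}+\nabla F(x)\big)\big\|\le\frac{\sigma_j+\alpha/4}{1+\alpha}.$$

Hence $\sigma_j\le R(1+\alpha)^{-j}+1/4$.

Take $J=\lceil\log(8R)/\log(1+\alpha)\rceil$ and $\Lambda=\Lambda_J$. This set does not depend on $x$ and satisfies (10). For $i\notin\Lambda$,

$$|x_i|\le\sigma_J+\eta R\le\tfrac38+\tfrac18<\tau.$$

For the last assertion, (6) and (8) give

$$(1+\alpha)\|x-x'\|\le2\|x_S-x'_S\|+\|x-x'\|+2\gamma,$$

which is (11). □

We next eliminate the small coordinates. The function $h''$ is holomorphic and bounded on the strip $|\operatorname{Im}t|\le1/2$. Fix an absolute constant $\kappa\ge2$ that bounds it there, and put

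$$r=\frac{\alpha}{2\kappa},\qquad \rho=\frac{\alpha r}8=\frac{\alpha^2}{16\kappa}.$$

By (6), for complex $t$,

$$|h'(t)|\le2\ \text{ if }|\operatorname{Im}t|\le r,\qquad |h'(t)|\le1+\frac\alpha2\ \text{ if }\operatorname{dist}(t,[-\tau,\tau])\le r. \tag{12}$$

**Lemma 3.** *Let $z\in Z(\rho)$, $S=S(z)$ and $p^0=h(z)_S$. There is a holomorphic function $f$ on $\{p\in\mathbb C^S:\|p-p^0\|<\rho\}$, real for real $p$, with the following properties.*

*(a) $|f-F(z)|\le1$.*

*(b) For each real $x$ with $\|x-z\|\le\rho/4$, the point $p=h(x)_S$ satisfies $\|p-p^0\|\le\rho/2$ and*

$$|f(p)-F(x)|\le\frac{38}{\alpha^2}\|\nabla F(x)\|^2,\qquad \|\nabla f(p)\|\le\frac{32}{\alpha^2}\|\nabla F(x)\|. \tag{13}$$

*If $S$ is empty, $f$ is understood to be a constant.*

*Proof.* Let $\mathcal B$ be the closed ball of radius $r$ about $z$ in the complexified space. Extend $F$ to $\mathcal B$ by (7), with the bilinear extension of the inner product. For $\|p-p^0\|<\rho$, define

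$$\Phi_p(v)=\hat x+M\big(p+h(v)_{S^c}\big),\qquad v\in\mathcal B.$$

By (12), its Lipschitz constant is at most $(1+\alpha/2)/(1+\alpha)\le1-\alpha/4$. By (8),

$$\|\Phi_p(z)-z\|\le2\rho=\alpha r/4.$$

Thus $\Phi_p$ is a contraction of $\mathcal B$ into itself. Its fixed point $X(p)$ is real for real $p$ and is $(4/\alpha)$-Lipschitz in $p$.

The Picard iterates starting from $z$ are bounded and coordinatewise holomorphic in $p$, hence holomorphic. So is their uniform limit $X$. Put $f(p)=F(X(p))$. Since $|H(t)|\le|t|^2$ for $|\operatorname{Im}t|\le r$, the series $\sum_iH(X_i(p))$ converges with uniformly bounded partial sums. Therefore $f$ is holomorphic.

Let $x\in\mathcal B$ be real, and let $x+d\in\mathcal B$ with $d=Mu$. Taylor's formula, (7) and (12) give

$$|F(x+d)-F(x)|\le\Big(\|\nabla F(x)\|+\frac12\|u\|+\|d\|\Big)\|d\|. \tag{14}$$

For (a), take $x=z$ and $d=X(p)-z$. Then $\|d\|\le r$ and

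$$u=p-p^0+\big(h(X(p))-h(z)\big)_{S^c}-\nabla F(z),\qquad \|u\|\le2\rho+2r.$$

The right side of (14) is at most $(2\rho+2r)r\le1$.

For (b), the bound on $\|p-p^0\|$ follows from (6). Put $\gamma=\|\nabla F(x)\|$ and $d=X(p)-x$. By (8), $x=\Phi_p(x)+M\nabla F(x)$, so the contraction estimate gives $\|d\|\le4\gamma/\alpha$. Also $d=Mu$ with

$$u=\big(h(X(p))-h(x)\big)_{S^c}-\nabla F(x),\qquad \|u\|\le9\gamma/\alpha.$$

The first inequality of (13) now follows from (14). Finally,

$$\nabla F(X(p))=p-h(X(p))_S=\big(h(x)-h(X(p))\big)_S$$

has norm at most $8\gamma/\alpha$. The chain rule and $\|X'(p)\|\le4/\alpha$ give the second inequality. □

The following is a quantitative Sard theorem of Yomdin's type [15]. We include a proof to obtain explicit dependence on the parameters. For $V\subset\mathbb R$, let $V^{[t]}$ be its open $t$-neighborhood.

**Lemma 4.** *Let $f$ be holomorphic on the open unit ball of $\mathbb C^K$, real at real points, with $|f|\le1$. Let $0<\gamma\le1$, $b\ge1$ and*

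$$V=\{f(p):p\in\mathbb R^K,\ \|p\|\le1/2,\ \|\nabla f(p)\|\le\gamma\}.$$

*Then $\operatorname{meas}V^{[b\gamma^2]}\le b\gamma\,(c\log(3/\gamma))^K$.*

*Proof.* Let $P$ be the Taylor polynomial of $f$ at $0$ of order $q$. Cauchy's estimate on complex lines bounds the homogeneous term of degree $j$ by $\|p\|^j$. Hence $|f-P|\le4(3/4)^{q+1}$ for $\|p\|\le3/4$. A second application gives $\|\nabla f-\nabla P\|\le16(3/4)^{q+1}$ for $\|p\|\le1/2$.

Choose $2\le q\le c\log(3/\gamma)$ so that both errors are at most $\gamma^2$. Every point of $V$ is then within $\gamma^2$ of $P(Y)$, where

$$Y=\{p\in\mathbb R^K:\|p\|^2\le1/4,\ \|\nabla P(p)\|^2\le4\gamma^2\}.$$

By Milnor's theorem [16, Theorem 3], a subset of $\mathbb R^K$ defined by non-strict polynomial inequalities whose degrees sum to $D$ has at most $\frac12(2+D)(1+D)^{K-1}$ connected components. Here $D\le 2q$, so $P(Y)$ is a union of at most $(3q)^K$ intervals.

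To bound their total length, consider the polynomial map

$$\Psi:\mathbb R^{K+1}\to\mathbb R^K,\qquad \Psi(p,\nu)=p+\frac{\nabla(\|\nabla P\|^2)(p)-\nu\nabla P(p)}{2\gamma^2}.$$

Its components have degree at most $2q$. By Sard's theorem it has a regular value $a$ with $\|a\|\le1/2$. Consequently

$$\Gamma=\{(p,\nu):\Psi(p,\nu)=a,\ \|\nabla P(p)\|<3\gamma,\ \|p-a\|<3\}$$

is a smooth one-dimensional manifold, possibly empty.

Let $v\in P(Y)$ be a regular value of $P$. The coercive function $\|\nabla P(p)\|^2+\gamma^2\|p-a\|^2$ attains its minimum on $\{P=v\}$. This level set meets $Y$, so the minimum is at most $5\gamma^2$. The Lagrange condition at a minimizer $p$ reads $\Psi(p,\nu)=a$ for some $\nu$, and hence $(p,\nu)\in\Gamma$. Thus $P$ takes almost every value of $P(Y)$ on $\Gamma$. By the area formula,

$$\operatorname{meas}P(Y)\le\int_\Gamma|dP|\le3\gamma\sum_{j=1}^K\int_\Gamma|dp_j|=3\gamma\sum_{j=1}^K\int_{a_j-3}^{a_j+3}\#(\Gamma\cap\{p_j=t\})\,dt.$$

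Almost every $t$ is a regular value of $p_j$ on $\Gamma$. For such $t$, the points counted are nonsingular solutions of the square system $\Psi=a$, $p_j=t$. By Bézout's theorem there are at most $(2q)^K$ of them. We conclude that

$$\operatorname{meas}V^{[b\gamma^2]}\le18K\gamma(2q)^K+2(b+1)\gamma^2(3q)^K,$$

which proves the lemma. □

Together, these lemmas give a Sard estimate for $F$ that is uniform in $A$ and $y$.

**Lemma 5.** *With $n$ as in (10), for $0<\gamma\le1$,*

$$\operatorname{meas}\,F(Z(\gamma))^{[\gamma^2]}\le(2ns/\alpha)^{cs}\,\gamma\log^K(3/\gamma).$$

*Proof.* Put $\gamma_0=\alpha\rho/16$. If $\gamma>\gamma_0$, the trivial bound $s/2+2\le(s/2+2)\gamma/\gamma_0$ suffices.

Suppose $\gamma\le\gamma_0$. For each $S\subset\Lambda$ with $|S|\le K$, divide $[-R,R]^S$ into equal cubes of diameter at most $\gamma_0$. Classify the points $x\in Z(\gamma)$ by $S(x)$ and by the cube containing $x_{S(x)}$. By Lemma 2 and (9), this can be done with at most

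$$(n+1)^K\big(1+2R\sqrt K/\gamma_0\big)^K\le(2ns/\alpha)^{cs}$$

classes. By (11), each class has diameter at most $4\gamma_0/\alpha=\rho/4$.

Choose $z$ in a nonempty class and apply Lemma 3. Put

$$\tilde f(\zeta)=f(p^0+\rho\zeta)-F(z),$$

adding dummy variables if $|S(z)|<K$. Since $32\rho/\alpha^2\le1$, each $x$ in the class yields a real $\zeta$ with

$$\|\zeta\|\le1/2,\qquad \|\nabla\tilde f(\zeta)\|\le\gamma,\qquad |F(x)-F(z)-\tilde f(\zeta)|\le38\gamma^2/\alpha^2.$$

Apply Lemma 4 to $\tilde f$ with $b=39/\alpha^2$, and sum over the classes. □

We now state the main result in the original variables.

**Theorem 1.** *Let $\delta,\lambda_1,\lambda_2>0$ and $N\le\infty$. Let $A$ be any bounded operator, and let $y$ and $x^0$ be arbitrary. Choose a positive integer $s$ with $C(x^0)\le s\lambda_1$, and put $\alpha=\min\{1,\lambda_2\delta/\lambda_1\}$. For a suitable absolute constant $c$, let*

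$$L=\min\Big\{\Big(\frac{2Ns}\alpha\Big)^{cs},\ \exp\Big(\frac{cs}\alpha\log^2\frac{2s}\alpha\Big)\Big\}.$$

*Then Algorithm 1 has the following properties.*

*(i) The sequence $x^k$ converges in norm to a critical point of $C$, and $\sum_k\|x^{k+1}-x^k\|<\infty$.*

*(ii) For $0<\varepsilon\le1$,*

$$\#\{k\ge0:\|x^{k+1}-x^k\|\ge\varepsilon\sqrt\delta\}\le\frac L\varepsilon\log^{4s}\frac3\varepsilon.$$

*(iii) For every integer $T\ge1$,*

$$\min_{1\le k\le T}\|\nabla C(x^k)\|\le\frac{\lambda_1}{\sqrt\delta}\,\frac{L\log^{4s}(3T)}T,\qquad \sum_{k<T}\|x^{k+1}-x^k\|\le\sqrt\delta\,L\log^{4s+1}(3T).$$

*Proof.* We use the normalized variables. Lemma 1 gives

$$F(x^k)\le s/2,\qquad \sum_k\Delta_k^2\le s/\alpha,\qquad \nabla F(x^k)\to0. \tag{15}$$

(i) By Lemma 2, $S(x^k)$ is eventually contained in the finite set $\Lambda$. Choose a subsequence on which $S(x^k)$ is a fixed set $S$ and $x^k_S$ converges. By (11) this subsequence is Cauchy. Its limit $x^*$ is critical, and $E_k=F(x^k)-F(x^*)$ decreases to $0$.

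Apply Lemma 3 with $z=x^*$. By (13), $f(p^0)=F(x^*)$. The Łojasiewicz inequality for real analytic functions [17] provides $\theta\in[1/2,1)$ and $B_0$ such that $|f(p)-f(p^0)|^\theta\le B_0\|\nabla f(p)\|$ near $p^0$. Combining this with (13), we obtain an open ball $U$ about $x^*$ and a constant $B_1$ with

$$|F(x)-F(x^*)|^\theta\le B_1\|\nabla F(x)\|\qquad(x\in U).$$

We finish by the usual argument [5]. If some $E_k=0$, the sequence is eventually constant. Otherwise, for $k\ge1$ and $x^k\in U$, concavity and Lemma 1 give

$$E_k^{1-\theta}-E_{k+1}^{1-\theta}\ge(1-\theta)E_k^{-\theta}(E_k-E_{k+1})\ge\frac{\Delta_k^2}{B_2\Delta_{k-1}}$$

for a constant $B_2$. Hence $2\Delta_k\le\Delta_{k-1}+B_2(E_k^{1-\theta}-E_{k+1}^{1-\theta})$. As long as $x^j,\dots,x^l\in U$, summation yields

$$\sum_{k=j}^l\Delta_k\le\Delta_{j-1}+B_2E_j^{1-\theta}.$$

Choose $j$ in the subsequence so large that $\|x^j-x^*\|$ plus the right side is smaller than the radius of $U$. By induction, all later iterates stay in $U$. The sequence therefore has finite length and converges to $x^*$.

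(ii) Let $L_0=(2ns/\alpha)^{cs}$ be the constant of Lemma 5. Fix $\gamma\in\{1,\frac12,\frac14,\dots\}$, and consider the indices $k$ with $\gamma/4\le\Delta_k<\gamma/2$. For each of them, $x^{k+1}\in Z(\gamma)$ by Lemma 1. If $k<l$ are two such indices, then

$$F(x^{k+1})-F(x^{l+1})\ge F(x^l)-F(x^{l+1})\ge\alpha\gamma^2/32.$$

The open intervals of length $\alpha\gamma^2/32$ centered at these values are disjoint and lie in $F(Z(\gamma))^{[\gamma^2]}$. By Lemma 5, the number of such indices is at most

$$\frac{32L_0}{\alpha\gamma}\log^K\frac3\gamma.$$

A step with $\varepsilon\le\Delta_k<1/2$ belongs to a class with $\gamma>2\varepsilon$, and the sum of $1/\gamma$ over these classes is at most $1/\varepsilon$. By (15), at most $4s/\alpha$ steps have $\Delta_k\ge1/2$. Thus

$$\#\{k:\Delta_k\ge\varepsilon\}\le\frac{L_1}\varepsilon\log^K\frac3\varepsilon,\qquad L_1=\frac{32L_0+4s}\alpha. \tag{16}$$

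By (10), $L_1\le L$ when the constant in $L$ is large enough.

(iii) Put $\varepsilon=2L_1\log^K(3T)/T$, so that $\varepsilon\ge1/T$. If $\varepsilon\le1$, then (16) shows that some $k<T$ has $\Delta_k<\varepsilon$. If $\varepsilon>1$, then $\Delta_0\le R\varepsilon$ by (15). In both cases Lemma 1 gives

$$\min_{1\le k\le T}\|\nabla F(x^k)\|\le2R\varepsilon.$$

The gradient of $C$ at the corresponding point is $2\lambda_1/\sqrt\delta$ times that of $F$.

The steps longer than $1$ have total length at most $s/\alpha$, by (15). Also

$$\sum_{k<T}\min\{\Delta_k,1\}=\int_0^1\#\{k<T:\Delta_k\ge t\}\,dt\le1+L_1\log^{K+1}(3T),$$

where we used the bound $T$ for $t<1/T$ and (16) otherwise. Both claims follow after enlarging $c$. □

For the start $x^0=0$, any positive integer $s\ge\|y\|^2/(2\lambda_1)$ is admissible, whatever $A$ is.

## 4. Examples of Slow Convergence

If $\lambda_1<4\lambda_2\delta$, then $F$ is strongly convex, and Lemma 1 gives linear convergence. In this section we assume $\lambda_1>4\lambda_2\delta$, that is, $\alpha<1/4$.

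### 4.1. Construction of a Flat Valley

Put $\varphi_\alpha(t)=\varphi(t)+\alpha t^2/2$, and define its Moreau envelope

$$\psi(a)=\min_t\Big\{\varphi_\alpha(t)+\frac12(t-a)^2\Big\}.$$

The minimizer $\pi(a)$ is the inverse of the analytic bijection $t\mapsto t+\varphi_\alpha'(t)$, whose derivative is at least $3/4$. Hence $\psi$ is real analytic, and

$$\psi''(a)=\frac{\varphi_\alpha''(\pi(a))}{1+\varphi_\alpha''(\pi(a))}.$$

This function is even and bounded. It takes both signs, because $\varphi_\alpha''(0)>0$ and $\varphi_\alpha''(1)=\alpha-1/4<0$.

Every higher derivative of $\psi$ also takes both signs. Indeed, $\psi'''$ is odd and not identically zero. If $\psi^{(j)}$ had one sign for some $j\ge4$, then $\psi^{(j-1)}$ would be monotone. It would then either vanish identically or stay away from zero on a half-line. Both are impossible, since $\psi''$ is bounded and nonconstant.

**Lemma 6.** *For each integer $\mu\ge2$, every vector of $\mathbb R^\mu$ is a finite sum of vectors of the form*

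$$J(a,u)=\big(u^j\psi^{(j)}(a)\big)_{j=2}^{\mu+1},\qquad a,u\in\mathbb R.$$

*Proof.* Let $\Sigma$ be the set of these finite sums. It is closed under addition and contains $0$.

Every nonzero linear functional is negative at some $J(a,u)$. To see this, take its highest nonzero coefficient, choose $a$ to make the corresponding term negative for $u>0$, and let $u\to+\infty$. It follows that the convex cone generated by the vectors $J(a,u)$ is $\mathbb R^\mu$. Finitely many of them generate the vectors $\pm e_j$, and hence the whole cone. Rounding nonnegative coefficients down shows that every point of $\mathbb R^\mu$ lies within a fixed distance $B$ of $\Sigma$.

The vectors $\partial_uJ(a,u)$ span $\mathbb R^\mu$, since a functional vanishing on them would vanish on every $J(a,u)$. So for suitable $a_1,\dots,a_\mu$, the map $(u_1,\dots,u_\mu)\mapsto\sum_iJ(a_i,u_i)$ has a nonsingular Jacobian at some point. Therefore $\Sigma$ contains an open ball, say with center $z$ and radius $\omega$. For every positive integer $l$, it then contains the open ball with center $lz$ and radius $l\omega$.

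Given $v\in\mathbb R^\mu$, choose $l>B/\omega$ and $\sigma\in\Sigma$ with $\|v-lz-\sigma\|\le B$. Then $v-\sigma\in\Sigma$, so $v\in\Sigma$. □

### 4.2. Lower Bound on the Number of Iterations

**Theorem 2.** *Let $\delta,\lambda_1,\lambda_2>0$ with $\lambda_1>4\lambda_2\delta$, and let $\mu\ge2$ be an integer. There are a finite matrix $A$, a vector $y$, an integer $s$ and a constant $b>0$ with the following property. For every sufficiently small $\varepsilon>0$, some starting point with $C(x^0)\le s\lambda_1$ gives*

$$\|x^{k+1}-x^k\|\ge\varepsilon\sqrt\delta\qquad\text{for all }0\le k\le b\,\varepsilon^{-1+1/\mu}.$$

*Proof.* By Lemma 6, choose $N<\infty$ and $a,u\in\mathbb R^N$ with

$$\sum_iJ(a_i,u_i)=(-1,0,\dots,0,\mu!).$$

In particular $u\ne0$. Put $\beta=\sum_iu_i\psi'(a_i)$ and

$$G(x,\xi)=\frac12\|x-a-\xi u\|^2+\frac12(\xi-\beta)^2+\sum_i\varphi_\alpha(x_i).$$

Minimizing over $\xi$ gives an objective $F$ of the form (4), with $Ax=\Pi(x,0)$ and $y=\Pi(a,\beta)$. Here $\Pi$ is the orthogonal projection of $\mathbb R^{N+1}$ onto $(u,-1)^\perp$. The minimizing value of $\xi$ is

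$$\Xi(x)=\frac{\langle u,x-a\rangle+\beta}{1+\|u\|^2},$$

which is a $\frac12$-Lipschitz function of $x$.

The Hessian of $G$ in $x$ lies between $\frac34I$ and $3I$. Let $v(\xi)$ be the minimizer over $x$. The minimum value is

$$f(\xi)=\sum_i\psi(a_i+\xi u_i)+\frac12(\xi-\beta)^2,$$

and our choices give $f'(\xi)=\xi^\mu+O(\xi^{\mu+1})$.

For $\xi=\Xi(x)$ we have $\nabla F(x)=\nabla_xG(x,\xi)$ and $\partial_\xi G(x,\xi)=0$. Hence

$$f'(\xi)=\partial_\xi G(v(\xi),\xi)=\langle u,x-v(\xi)\rangle.$$

The two Hessian bounds now yield

$$|f'(\Xi(x))|\le\frac43\|u\|\,\|\nabla F(x)\|,\qquad \|\nabla F(x)\|^2\le6\big(F(x)-f(\Xi(x))\big). \tag{17}$$

Let $t\in(0,1)$ be small enough that $\xi^\mu/2\le f'(\xi)\le2\xi^\mu$ on $[0,3t]$. Start from $x^0=v(t)$, and write $\xi_k=\Xi(x^k)$. Then

$$F(x^0)\le f(t)\le f(0)+t^{\mu+1},$$

so one value of $s$ serves for all such $t$. Also $t-\xi_0=f'(t)/(1+\|u\|^2)$, so $\xi_0\in[3t/4,t]$ for small $t$.

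Let $k_*\le\infty$ be the first index with $\xi_{k_*}\notin[t/2,2t]$. For $k<k_*$, Lemma 1 and (17) give

$$\Delta_k\le\alpha^{-1}\sqrt{6t^{\mu+1}}\le t$$

when $t$ is small. If $k_*$ is finite, it follows that $\xi_{k_*}\in[0,3t]$, and so $F(x^{k_*})\ge f(\xi_{k_*})\ge f(0)$. Since $|\xi_{k_*}-\xi_0|\ge t/4$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\frac{t^2}4\le\Big(\sum_{k<k_*}\Delta_k\Big)^2\le k_*\,\frac2\alpha\,t^{\mu+1}.$$

Thus $k_*\ge\alpha t^{1-\mu}/8$ in all cases. For $k+1<k_*$, Lemma 1 and (17) also give

$$\Delta_k\ge\frac12\|\nabla F(x^{k+1})\|\ge\frac3{16\|u\|}\Big(\frac t2\Big)^\mu.$$

Choosing $t$ so that the right side equals $\varepsilon$ proves the theorem. □

Given $p<1$, take $\mu>1/(1-p)$. Theorem 2 then excludes a general bound of order $\varepsilon^{-p}$ in Theorem 1(ii), even if its constant may depend on $s$, $A$ and $y$.

## 5. Conclusion

For positive $\delta,\lambda_1,\lambda_2$, the algorithm of Li and Ye converges with finite length in $\mathbb R^N$ and in $\ell^2$. If $C(x^0)\le s\lambda_1$, it takes at most $O(\varepsilon^{-1}\log^{4s}(1/\varepsilon))$ steps of length at least $\varepsilon$, uniformly over all measurement operators.

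The constant grows rapidly with $s$ and $1/\alpha$, so this improves on the elementary normalized bound $s/(\alpha\varepsilon^2)$ only for small $\varepsilon$. In Theorem 2 the value of $s$ depends on $\mu$. We have not determined the optimal exponent for a single fixed pair $(s,\alpha)$, or whether the logarithmic factor is necessary.
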